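# The Cost of Reversing the Ordinal Scale in Common-weights Mixtures of Continuation-ratio Logits Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuation-ratio logits model changes when the order of its $C$ response categories is reversed. We show that nonparametric mixing does not remove this dependence when the predictors are linear in $d$ covariates and the mixture weights are free of covariates. In particular, the full Kullback-Leibler support claimed by Kang and Kottas for this common-weights model fails. With one covariate, a regression on a finite design is supported under both orders exactly when it is a limit of mixtures of cumulative logit models. We then study the largest Kullback-Leibler divergence, over finite designs, from a parametric model to the best mixture in the opposite order. For $d=1$ it equals $\log(2-1/F_C)$, where $F_C$ is the $C$th Fibonacci number. For fixed $d\ge2$ and sufficiently large $C$, it equals $(1-\varepsilon)\log C$, with $\varepsilon$ between constant multiples of $1/(d\log d)$ and $(\log d)/\sqrt d$. Since uniform guessing loses at most $\log C$, reversal can destroy nearly all the information in the covariates. For mixtures of cumulative logit models, the corresponding loss is exactly $\log(C/2)$ when $d\ge2$.

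## 1 Introduction

An ordinal response can be coded from its lowest category to its highest, or in the opposite direction. For a disease that progresses through stages, one direction is natural. For a rating, often neither is. Cumulative logit models are unaffected by the choice, whereas continuation-ratio models depend on it (McCullagh, 1980; Peyhardi et al., 2015). Under the complementary log-log link with a common slope, the sequential and cumulative formulations coincide (Läärä and Matthews, 1985). These results concern parametric families, and one might expect nonparametric mixing to make the distinctions irrelevant.

Kang and Kottas (2022) develop nonparametric mixtures with the continuation-ratio logits kernel. They acknowledge its dependence on the order, and suggest that it is a more flexible building block than the cumulative link kernels used by, for example, Bao and Hanson (2015). They state that all three of their priors have full Kullback-Leibler (KL) support. These include the common-weights prior, a Dirichlet process mixture over the regression coefficients, which they use to analyze credit ratings. If the statement held for this prior, neither the kernel nor the order would affect which regressions it can approximate.

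The closest earlier result that we know of is due to Chang et al. (2022). They show that random-coefficient choice models approximate every random utility model if and only if the alternatives have affinely independent characteristics, and they give algorithms for the approximation error in a given instance. The same kind of criterion holds here (Proposition 1), and it disproves the support statement for the common-weights prior. It does not say how the supports for different kernels are related, or how far apart they can be. Our analysis reduces the latter question to one about linear decision lists. Lower bounds for such lists, as in Chattopadhyay et al. (2019), concern the length needed to compute a Boolean function. Here, each of $C$ labels is used once, in a prescribed order.

We obtain three main results. With one covariate, the regressions that survive reversal are precisely those already available from cumulative kernels (Theorem 1). The largest possible advantage of the continuation-ratio kernel over the cumulative kernel is determined exactly, for all $d$ and $C$ (Theorem 2). Finally, for fixed $d\ge2$ and large $C$, the fraction of information that survives reversal in the worst case is bounded above and below by negative powers of $d$, up to logarithmic factors (Theorem 3). The two powers do not match.

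Section 2 introduces the framework. Sections 3 and 4 treat reversibility and the cost of reversal, and Section 5 discusses the implications. The Supplementary Material contains the proofs.

## 2 General framework

### 2.1 From kernels to classification rules

Let $Y\in[C]=\{1,\dots,C\}$ with $C\ge2$, and let $x\in\mathbb R^d$ exclude the intercept. Write $\varphi$ for the logistic function and $\theta_j(x)=a_j+b_j^Tx$. The *forward kernel* is

$$
\Pr(Y=j\mid x)=\varphi(\theta_j(x))\prod_{k<j}\{1-\varphi(\theta_k(x))\},\qquad \varphi(\theta_C)\equiv1. \tag{1}
$$

The *reversed kernel* visits the categories in the order $C,\dots,1$. The *cumulative kernel* is $\Pr(Y\le j\mid x)=\varphi(\varkappa_j-b^Tx)$, with ordered cut-offs. Throughout, a *mixture* averages a kernel over any distribution of its parameters that does not depend on $x$. The *common-weights prior* uses kernel (1) and assigns this distribution a Dirichlet process prior, with a nonsingular normal centering distribution given the hyperparameters.

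A *design* is a finite set $\mathcal X\subset\mathbb R^d$. A *regression* $p$ assigns a probability vector $(p_1(x),\dots,p_C(x))$ to each $x\in\mathcal X$. We say that $p^0$ is in the KL support of a prior on $\mathcal X$ if $\{p:\max_x \mathrm{KL}(p^0(x),p(x))<\epsilon\}$ has positive probability for every $\epsilon>0$. Kang and Kottas, following Barrientos et al. (2012), require this on every design.

Each kernel has a deterministic counterpart, where $H_j$ and $G_j$ denote open half-spaces:

- a *forward rule* is $f(x)=\min\{j:x\in H_j\}$, with $H_C\supset\mathcal X$;
- a *reversed rule* is $g(x)=\max\{j:x\in G_j\}$, with $G_1\supset\mathcal X$;
- a *cumulative rule* is a nondecreasing $[C]$-valued function of some $b^Tx$.

As $\mathcal X$ is finite, we may take all normals to be unit vectors and all boundaries to avoid $\mathcal X$. We identify a rule with the regression that puts unit mass on its value. Let $\mathcal P^{\to}$, $\mathcal P^{\leftarrow}$ and $\mathcal P^{\rm cum}$ be the convex hulls of the three finite sets of rules. A cumulative rule is both forward and reversed, so $\mathcal P^{\rm cum}\subset\mathcal P^\to\cap\mathcal P^\leftarrow$.

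**Proposition 1.** *On any design $\mathcal X$:*

*(a) the closures of the sets of forward, reversed and cumulative mixtures are $\mathcal P^\to$, $\mathcal P^\leftarrow$ and $\mathcal P^{\rm cum}$;*

*(b) the KL support of the common-weights prior is $\mathcal P^\to$;*

*(c) this support contains every strictly positive regression if and only if $\mathcal X$ is affinely independent.*

Thus the common-weights part of Corollary 1 in the supplement of Kang and Kottas (2022) fails on every design with more than $d+1$ points. Their argument needs certain Gaussian copulas to have positive densities, but the correlation matrices involved have rank at most $d+1$. Their conclusions for the two priors with covariate-dependent weights are nevertheless correct; see Section 5.

### 2.2 Measuring the loss

For a distribution $Q$ on $\mathcal X$, put $\mathrm{KL}_Q(p^0,p)=\sum_xQ(x)\,\mathrm{KL}(p^0(x),p(x))$. Define

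$$
\Delta_d(C)=\sup_{\mathcal X,Q,p^0}\ \min_{p\in\mathcal P^\leftarrow}\mathrm{KL}_Q(p^0,p),\qquad
\Gamma_d(C)=\sup_{\mathcal X,Q,p^0}\ \min_{p\in\mathcal P^{\rm cum}}\mathrm{KL}_Q(p^0,p),
$$

where $p^0$ ranges over the parametric models (1). The uniform regression belongs to $\mathcal P^{\rm cum}$, so $\Delta_d(C)\le\Gamma_d(C)\le\log C$.

These losses do not diminish with the sample size. Under any prior on reversed mixtures, every posterior draw lies in $\mathcal P^\leftarrow$, and so does the posterior predictive regression.

Call $Q(f=g)$ the *agreement* of two rules.

**Lemma 1.** *With $f$ ranging over forward rules and $g$ over reversed rules,*

$$
e^{-\Delta_d(C)}=\inf_{\mathcal X,Q,f}\ \max_g\,Q(f=g).
$$

*The same identity holds for $\Gamma_d(C)$ with $g$ cumulative. Neither quantity changes if $p^0$ ranges over all of $\mathcal P^\to$. Moreover, $\Delta_d(C)$ is nondecreasing in $d$ and in $C$.*

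## 3 Reversible regressions

Moderate coefficients already cause a failure. A reversed rule assigns category $C$ on a half-space, so every $p\in\mathcal P^\leftarrow$ satisfies

$$
p_C(0)\le p_C(v)+p_C(-v)\qquad\text{whenever }0,\pm v\in\mathcal X. \tag{2}
$$

Take $C=3$, $\mathcal X=\{-1,0,1\}$, $\theta_1(x)=2x$ and $\theta_2(x)=-2x$. The left side of (2) is $0.25$ and the right side is below $0.21$. The next result shows that this example is typical.

**Proposition 2.** *Model (1) belongs to $\mathcal P^\leftarrow$ on every design in $\mathbb R^d$ if and only if $b_1,\dots,b_{C-1}$ are nonnegative multiples of one vector.*

For mixtures the question is more delicate, because a regression may have forward and reversed representations with no component in common. With one covariate it has a complete answer.

**Theorem 1.** *If $d=1$, then $\mathcal P^\to\cap\mathcal P^\leftarrow=\mathcal P^{\rm cum}$ for every $C$ and every design. The identity fails for $C=3$ on the design $\{0,1\}^2$.*

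Hence, with one covariate, every regression gained by replacing the cumulative kernel with the continuation-ratio kernel is lost when the scale is reversed.

## 4 The cost of reversal

### 4.1 Explicit values and bounds

Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$.

**Theorem 2.** *For every $C\ge2$:*

*(a) $\Delta_1(C)=\Gamma_1(C)=\log(2-1/F_C)$;*

*(b) $\Gamma_d(C)=\log(C/2)$ for $d\ge2$;*

*(c) $\Delta_d(C)\ge\log(\lfloor\sqrt C\rfloor/2)$ for $d\ge2$;*

*(d) $\log(C/3)\le\Delta_d(C)\le\log(C/2)$ for $d\ge C-1$.*

Parts (a) and (b) quantify, for common weights, the advantage that Kang and Kottas attribute to their kernel. It is below $\log2$ with one covariate. With two, it comes within $\log2$ of the loss from uniform guessing.

### 4.2 A fixed number of covariates

In part (d), every step of the sequential mechanism has a covariate of its own. Our main result shows that a bounded number of covariates can do almost as much damage.

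**Theorem 3.** *There are absolute constants $c,K>0$ such that, for every $d\ge2$,*

$$
\Big(1-\frac{K\log d}{\sqrt d}\Big)\log C\ \le\ \Delta_d(C)\ \le\ \Big(1-\frac{c}{d\log d}\Big)\log C .
$$

*The upper bound holds for all $C\ge2$, and the lower bound for all $C\ge C_0(d)$.*

Thus, for any $\epsilon>0$, some fixed number of covariates makes the worst-case loss exceed $(1-\epsilon)\log C$ for all large $C$. No fixed number makes it $(1-o(1))\log C$.

In the example behind the lower bound, a category is a word made of $d$ blocks. Each block is encoded in the magnitude of one coordinate, in a basis determined by the word. A reversed rule can read any one block. To do so, its hyperplanes must be nearly parallel to the basis vectors of the preceding blocks, and the bases are chosen so that this can succeed for only a few values of those blocks.

## 5 Discussion

In a common-weights mixture, the direction of the scale remains a modeling assumption, however flexible the prior on the mixing distribution.

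Covariate-dependent weights remove the restriction on the support. Order the design as $x_1,\dots,x_T$ by a linear function that is injective on it. Steep logit stick-breaking proportions, with thresholds between consecutive points, give component $t$ weight close to one at $x_t$. Its atom can be matched to any strictly positive $p^0(x_t)$. Any prescribed accuracy is then attained on a nonempty open set of the first $T$ components' parameters, which has positive prior probability. This confirms the support statements of Kang and Kottas for their general and common-atoms models.

Theorems 2 and 3 are worst-case results. Their examples use steep slopes and, for $d\ge2$, designs with several scales. They do not show that any particular data set is fitted poorly. We have not determined the power of $d$ in Theorem 3, or whether the coefficient $1/2$ of $\log C$ in Theorem 2(c) is sharp for $d=2$.

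# Supplementary Material

## S1 Proofs for the general framework

### S1.1 Proof of Proposition 1

(a) Let $\epsilon_j$ be independent standard logistic variables. Kernel (1) is the expectation of the random forward rule with $H_j=\{x:\theta_j(x)>\epsilon_j\}$. This is the latent representation of Tutz (1991) and of Kang and Kottas (2022, Proposition 2). So every forward mixture lies in the polytope $\mathcal P^\to$. Conversely, multiplying the affine functions that define a rule by a large constant gives kernels converging to it. The other two cases are the same, with a single logistic variable for the cumulative kernel.

(b) The regression on $\mathcal X$ is a weakly continuous function of the mixing distribution. A Dirichlet process whose centering distribution has full support charges every nonempty weakly open set (Ghosal and van der Vaart, 2017, Chapter 4). Hence the prior charges every neighborhood of any $p^0\in\mathcal P^\to$, and $\mathrm{KL}(p^0(x),p(x))\to0$ as $p\to p^0$. Pinsker's inequality excludes points outside the closed set $\mathcal P^\to$.

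(c) If $\mathcal X$ is affinely independent, every subset is cut out by a half-space, so every map $\mathcal X\to[C]$ is a forward rule. Otherwise, Radon's lemma splits $\mathcal X$ into two parts whose convex hulls meet. The map with values 1 and 2 on these parts is not a forward rule. It is an extreme point of the set of all regressions, so it lies outside $\mathcal P^\to$. So do the strictly positive regressions near it. ∎

### S1.2 Proof of Lemma 1

Let $A$ be the infimum in the statement. For $p\in\mathcal P^\leftarrow$, Jensen's inequality gives

$$
\mathrm{KL}_Q(f,p)=-\sum_xQ(x)\log p_{f(x)}(x)\ge-\log\max_gQ(f=g).
$$

The rule $f$ is a limit of models (1), the divergence is jointly lower semicontinuous, and $\mathcal P^\leftarrow$ is compact. Therefore $\Delta_d(C)\ge-\log A$.

Conversely, fix $\mathcal X$. For each forward rule $f$, the minimax theorem provides $p^f\in\mathcal P^\leftarrow$ with $p^f_{f(x)}(x)\ge A$ for all $x$. If $p^0=\sum_f\lambda_ff\in\mathcal P^\to$, then $p=\sum_f\lambda_fp^f$ satisfies $p\ge Ap^0$ entrywise. Hence $\mathrm{KL}_Q(p^0,p)\le-\log A$. The proof for $\Gamma_d(C)$ is identical.

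Monotonicity in $d$ follows by embedding the design in a larger space. For monotonicity in $C$, a forward rule with $C$ labels is also one with $C+1$ labels, and deleting $G_{C+1}$ from a reversed rule cannot reduce its agreement with that rule. ∎

## S2 Proofs for reversible regressions

### S2.1 Proof of Proposition 2

Suppose that every $b_j$ is a nonnegative multiple of $b$. Then each $\Pr(Y\le j\mid x)$ is a nondecreasing function of $b^Tx$. Each conditional quantile of $Y$ is therefore a cumulative rule, and averaging over the quantile level places the model in $\mathcal P^{\rm cum}$.

Otherwise, two nonzero slopes $b_j,b_k$ have different directions, and $v=b_j/\|b_j\|-b_k/\|b_k\|$ satisfies $b_j^Tv>0>b_k^Tv$. Then $p_C(\pm Rv)\to0$ as $R\to\infty$, while $p_C(0)>0$. This violates (2). ∎

### S2.2 Proof of Theorem 1

Let $x_1<\dots<x_T$ be the design and let $p\in\mathcal P^\to\cap\mathcal P^\leftarrow$. For $0\le j\le C$, put $S_t(j)=\sum_{k>j}p_k(x_t)$ and $\delta_t(j)=\max\{S_{t+1}(j)-S_t(j),0\}$. Consider the system

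$$
0\le h_t(j-1)-h_t(j)\le p_j(x_t),\qquad h_{t+1}(j)-h_t(j)\ge\delta_t(j). \tag{S1}
$$

Call $(h_t(j))_{t\le T}$ row $j$.

*Step 1: it suffices to solve (S1) with rows $0$ and $C$ both constant.* Given such a solution, set $q_j(x_t)=h_t(j-1)-h_t(j)$. Then $0\le q\le p$, and the total mass of $q(x_t)$ does not depend on $t$. The upper tail sums of $q$ are nondecreasing in $t$, and those of $p-q$ are nonincreasing. Taking quantiles writes $q$ as a nonnegative combination of nondecreasing rules, and $p-q$ as one of nonincreasing rules. Thus $p\in\mathcal P^{\rm cum}$.

*Step 2: either row can be made constant.* On the line, the sets $\{f\ge j\}$ of a forward rule are intervals. So $f(x_t)$ is nondecreasing up to some index $\pi$ and nonincreasing from $\pi$ on. Represent $p$ by a random forward rule, and set

$$
h_t(j)=-\Pr\{f(x_t)\le j,\ t\le\pi\}.
$$

The first condition in (S1) is immediate. The displayed events decrease in $t$, and the difference between consecutive ones contains $\{f(x_t)\le j<f(x_{t+1})\}$, whose probability is at least $\delta_t(j)$. So (S1) holds, with row $0$ constant.

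Likewise, a reversed rule is nonincreasing up to some $\pi'$ and nondecreasing from $\pi'$ on. Representing $p$ by a random reversed rule, $h_t(j)=\Pr\{g(x_t)>j,\ t\ge\pi'\}$ solves (S1) with row $C$ constant.

*Step 3: both rows can be made constant.* Write each inequality in (S1) as $h(v)\ge h(u)+w$, and draw an edge $u\to v$ of weight $w$. This gives a directed graph on the planar grid of pairs $(t,j)$. Along rows $0$ and $C$, the edges have weight zero and point toward larger $t$. Requiring a row to be constant merges it into one vertex. A system of difference constraints is solvable exactly when its graph has no simple cycle of positive weight.

Merge row $0$ into one vertex and row $C$ into another, and take a simple cycle. If it misses one of these two vertices, its weight is nonpositive by Step 2. Otherwise it consists of a grid path from some $(t_0,0)$ to $(t_1,C)$ and a grid path from some $(t_2,C)$ to $(t_3,0)$. The paths share no interior vertex. Their first and last steps change the row, so their endpoints are also distinct. Disjoint paths across a rectangle have the same left-to-right order at both ends. Hence $t_1<t_2$ or $t_3<t_0$.

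If $t_1<t_2$, join the paths by zero-weight edges along row $C$. This gives a closed walk of the same weight in the graph where only row $0$ is merged, so the weight is nonpositive by Step 2. If $t_3<t_0$, join them along row $0$ instead. The required solution therefore exists.

*The counterexample.* Let $f(1,0)=1$, $f(0,1)=f(1,1)=2$ and $f(0,0)=3$. Cutting off either $(1,0)$ or $(0,0)$, and then the top edge of the square, shows that $f$ is both a forward and a reversed rule. A cumulative rule would need its second slope to be negative, as $f(0,0)>f(0,1)$, and positive, as $f(1,1)>f(1,0)$. Being an extreme point of the set of regressions, $f$ lies outside $\mathcal P^{\rm cum}$. ∎

## S3 Proof of Theorem 2

We use Lemma 1 throughout, and call $\{f=j\}$ class $j$. For $C=2$ the three kinds of rules coincide and all claims hold, so assume $C\ge3$.

### S3.1 Part (a)

*Upper bound.* On the line, each class lies entirely to the left or entirely to the right of all classes with larger labels. Call it left or right accordingly, choosing arbitrarily if both apply. Let $w_j$ be the mass of class $j$, and let $M$ be the best agreement of a cumulative rule.

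For $1\le j\le C+1$, let $L_j$ be $M$ minus the mass of the left classes with labels below $j$. Define $R_j$ in the same way from the right classes. A monotone rule can be correct on class $j$ and on all lower classes of one side. Hence $w_j\le\min(L_j,R_j)$, and all $L_j,R_j$ are nonnegative.

Put $\sigma_j=L_j+R_j$ and $\mu_j=\max(L_j,R_j)$. Passing from $j+1$ back to $j$ increases one of the two numbers by at most the other. Therefore

$$
\mu_j\le\sigma_{j+1},\qquad \sigma_j\le\sigma_{j+1}+\mu_{j+1}.
$$

Since $\mu_{C+1}\le\sigma_{C+1}=2M-1$, induction gives $\mu_{C+1-i}\le F_{i+1}(2M-1)$ and $\sigma_{C+1-i}\le F_{i+2}(2M-1)$. As $\mu_2=M$, we obtain $M\ge F_C/(2F_C-1)$.

*Lower bound.* Take one point per class, in the order $1,3,5,\dots,6,4,2$ along the line. This is a forward rule. Give the points weights $w_1=F_{C-2}$ and $w_j=F_{C+1-j}$ for $j\ge2$, with total $2F_C-1$.

The sets $\{g\le j\}$ of a reversed rule are intervals. Its correctly classified points therefore contain no peak, and so form a monotone subsequence. If the largest of their labels is $j$, they lie in $T_j=\{j,j-1,j-3,j-5,\dots\}$ or in $\{j,j-2,j-4,\dots\}$.

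The sets $T_2$ and $T_3$ have weight $F_C$. So does each later $T_j$, because $w_j+w_{j-1}=w_{j-2}$ for $j\ge4$. The set $\{j,j-2,\dots\}$ is contained in $T_{j+1}$ if $j<C$. If $j=C$, it has the weight of $T_{C-1}$, because $w_C=w_{C-1}$. The agreement is thus at most $F_C/(2F_C-1)$. ∎

### S3.2 Part (b)

For $i<j$, the half-space $H_i$ separates class $i$ from class $j$. Some cumulative rule is therefore correct on the two heaviest classes, which gives $\Gamma_d(C)\le\log(C/2)$.

For the converse, take distinct unit vectors $u_{ij}\in\mathbb R^2$, for $i\in[m]$ and $j\in[C]$, with the angle of $u_{ij}$ in $((j-1)\pi/C,\,j\pi/C)$. No two are parallel. So there is $\delta\in(0,1)$ such that each unit vector $b$ has $|b^Tu_{ij}|<\delta$ for at most one pair $(i,j)$. Choose $R>1/\delta$, and let $Q$ be uniform on the points $R^iu_{ij}$. Assigning label $j$ to $R^iu_{ij}$ is a forward rule, with boundaries through the origin.

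The intervals $[\delta R^i,R^i]$ are disjoint, and a cumulative rule has at most $C-1$ cut-offs. For all but $C$ values of $i$, the $i$th interval therefore contains every $|b^TR^iu_{ij}|$ and the modulus of no cut-off. For such $i$, the rule takes at most two values on the $C$ points. Its agreement is at most $2/C+C/m$. Let $m\to\infty$. ∎

### S3.3 Part (c)

It suffices to treat $d=2$ and $C=m^2$ with $m\ge2$. Order the labels $(i,j)\in[m]^2$ lexicographically. Choose distinct unit vectors $a_i$ and unit vectors $t_i\perp a_i$. For small $\eta>0$, let $Q$ be uniform on the points

$$
x_{ij}(u)=(1-j\eta^2)a_i+\eta u\,t_i,\qquad u\in[m^2].
$$

Call the points near $a_i$ cluster $i$. The half-spaces $\{a_i^Tx>1-(j+\tfrac12)\eta^2\}$ define a forward rule that assigns $(i,j)$ to $x_{ij}(u)$.

There is $\vartheta>0$, independent of $\eta$, with the following property: if a unit vector $w$ has $w^Ta_i<0$ and $|w^Tt_i|\le\vartheta$, then $w^T(a_{i'}-a_i)\ge\vartheta$ for all $i'\ne i$. Indeed, such a $w$ is close to $-a_i$.

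Consider a reversed rule, and write $G_{ij}=\{w^Tx>c\}$. If $|w^Tt_i|>\vartheta$, at most one point $x_{ij}(u)$ has $|w^Tx_{ij}(u)-c|<\vartheta\eta/2$. Discard it. The total discarded mass is at most $m^{-2}$.

Fix $u$, and suppose that retained points $x_{ij'}(u)$ and $x_{ij}(u)$ with $j'<j$ are both classified correctly. Then $G_{ij}$ contains the second and not the first. They differ by $(j-j')\eta^2a_i$, so $w^Ta_i<0$ and, for small $\eta$, $|w^Tt_i|\le\vartheta$. Hence $G_{ij}$ contains every other cluster, and no point of an earlier cluster is classified correctly.

For each $u$, at most one cluster therefore has more than one correct retained point. The agreement is at most $(2m-1)/m^2+1/m^2=2/m$. ∎

### S3.4 Part (d)

The upper bound follows from (b). For the lower bound take $d=C-1$. Draw $j$ uniformly from $[C]$ and $R$ uniformly from $\{L,L^2,\dots,L^m\}$, where $L>C^2$. Set $\sigma_k=-1$ for $k<j$, set $\sigma_j=1$ if $j<C$, and let the remaining signs be independent and uniform. Let $Q$ be the law of

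$$
x=(\sigma_1R,\ \sigma_2R^2,\ \dots,\ \sigma_{C-1}R^{C-1}).
$$

The forward rule with $H_k=\{x_k>0\}$ recovers $j$.

An affine function of $x$ has at most $C$ terms. Two nonzero terms have moduli within a factor $C$ of each other for at most one value of $R$. Given a reversed rule, it follows that for all but $C^3$ values of $R$, each of its affine functions has a term that dominates the sum of the others. For such $R$, membership in each $G_j$ is either constant or determined by a single $\sigma_k$.

Fix such an $R$. Let $j_1>\dots>j_r$ be the labels that are classified correctly with positive probability. For $a<r$, membership in $G_{j_a}$ is not constant, so it is determined by some $\sigma_{k_a}$. The $k_a$ are distinct: two equal tests would leave the smaller of their labels unused, and two opposite tests would leave $j_r$ unused. Also $k_a\ge j_i$ whenever $a<i$, since otherwise $\sigma_{k_a}=-1$ on both classes and $G_{j_a}$ could not separate them.

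For $i\ge2$, a correct point of class $j_i$ must avoid $G_{j_1},\dots,G_{j_{i-1}}$, which prescribes at least $i-2$ of its uniform signs. The agreement is therefore at most

$$
\frac1C\Big(1+\sum_{i\ge2}2^{2-i}\Big)+\frac{C^3}m=\frac3C+\frac{C^3}m.
$$

Let $m\to\infty$. ∎

## S4 Proof of the upper bound in Theorem 3

We use a weighted form of the recursion by which Alon et al. (2005) find homogeneous sets in semialgebraic graphs. The geometric input is a version of the random sampling and triangulation argument of Clarkson (1988), proved here to track the dependence on $d$.

**Lemma S1.** *For $d\ge2$ there is $J\ge3$, with $\log J=O(d\log d)$, such that the following holds. Given a nonzero measure on a design, any finite family of half-spaces whose boundaries avoid the design can be split into at most $J$ groups. For each group, at least a quarter of the mass lies inside all its members, or at least a quarter lies outside all of them.*

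*Proof.* Put $p=d+1$ and represent the half-spaces by coefficient vectors in $\mathbb R^p$. A design point $x$ defines the linear form $(1,x)$ on this space. Say that $x$ *crosses* a cone if this form takes both strict signs on it.

Sample $n=K_0p^3$ points independently from the normalized measure. Consider the arrangement formed by the kernels of their forms and the $p$ coordinate hyperplanes. Its closed faces are pointed cones.

There are at most $\{2(n+p)^{p-1}\}^p$ ways to specify $p$ rays of the arrangement by hyperplane indices and signs. Each specification involves at most $p^2$ sample points. Condition on those points. If more than half the mass crosses the cone generated by the rays, the probability that no other sample point crosses it is at most $2^{p^2-n}$. For a large absolute $K_0$, a union bound gives a sample for which every such cone that is crossed by no sample point is crossed by at most half the mass.

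Choose one extreme ray of each nonzero face. From a vector in a face, subtract the largest multiple of the chosen ray that keeps it in the face. The result lies in a facet, where we repeat the operation. Thus $\mathbb R^p$ is covered by the cones generated by the chosen rays of chains of faces $V_1\subset\dots\subset V_p$, with $\dim V_i=i$. Each such cone lies in $V_p$, so no sample point crosses it.

The spans in a chain are determined by an ordered list of $p-1$ hyperplanes. Given $V_{i-1}$ and the span of $V_i$, there are at most two choices of $V_i$. So there are at most $J=2^p(n+p)^{p-1}$ chains. Group the half-spaces according to a cone that contains their coefficient vector. For each group, at least half the mass consists of points lying inside all members or outside all members. ∎

Fix $Q$ and a forward rule $f$. Call $Z\subset\mathcal X$ *inner* if $x\in H_l$ whenever $x\in Z$, $l\in f(Z)$ and $l>f(x)$. Call it *outer* if $x\notin H_l$ in all these cases.

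A reversed rule can be correct on all of such a set. Let $f(Z)=\{j_1<\dots<j_r\}$, let $G_{j_1}\supset\mathcal X$, and leave the labels outside $f(Z)$ unused. For $i\ge2$, take $G_{j_i}=H_{j_i}$ in the outer case. In the inner case, take $G_{j_i}$ to be the half-space opposite to $H_{j_{i-1}}$.

Let $\alpha(Z)$ and $\beta(Z)$ be the largest masses of an inner and of an outer subset of $Z$. Put $\Phi=\alpha\beta$ and $\epsilon=1/(100\log J)$. We claim that

$$
\Phi(Z)\ge Q(Z)^2n^{\epsilon-2}\qquad\text{whenever }|f(Z)|\le n. \tag{S2}
$$

Taking $Z=\mathcal X$ then gives a reversed rule with agreement at least $C^{\epsilon/2-1}$, which proves the upper bound.

We prove (S2) by induction on $n$, the case $n=1$ being trivial. We may assume $|f(Z)|=n\ge2$ and, by rescaling, $Q(Z)=n$. Split $Z$ into $Z_1$, carrying the lowest $n_1=\lfloor n/2\rfloor$ labels, and $Z_2$, carrying the other $n_2$. Then $n_i\ge n/3$. Put $a_i=Q(Z_i)/n_i$.

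If some $a_i\ge3^{\epsilon/2}$, induction gives $\Phi(Z)\ge a_i^2n_i^\epsilon\ge n^\epsilon$, as required. Otherwise both $a_i$ are at least $a=3-2\cdot3^{\epsilon/2}>0$.

Apply Lemma S1 to $Q$ restricted to $Z_1$ and the half-spaces $H_l$, $l\in f(Z_2)$. Suppose that group $i$ has $k_i$ labels, which carry mass $m_i$ in $Z_2$. Concavity gives $\sum_ik_i^{1-\epsilon/2}\le J^{\epsilon/2}n_2^{1-\epsilon/2}$. Since $\sum_im_i=a_2n_2$, some group satisfies

$$
m_i^2k_i^{\epsilon-2}\ge a_2^2\,n_2^\epsilon J^{-\epsilon}.
$$

Let $Z_2'$ be the part of $Z_2$ with labels in this group. Let $Z_1'\subset Z_1$ have at least a quarter of the mass of $Z_1$, and lie inside all half-spaces of the group or outside all of them.

In the first case, $\alpha(Z)\ge\alpha(Z_1')+\alpha(Z_2')$ and $\beta(Z)\ge\max_i\beta(Z_i')$. In the second case the roles of $\alpha$ and $\beta$ are exchanged. Either way, induction gives

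$$
\Phi(Z)\ge\Phi(Z_1')+\Phi(Z_2')\ge a^23^{-\epsilon}\big(\tfrac1{16}+J^{-\epsilon}\big)n^\epsilon .
$$

The coefficient of $n^\epsilon$ is at least $(3-2e^{0.005})^2e^{-0.01}(\tfrac1{16}+e^{-0.01})>1$. ∎

## S5 Proof of the lower bound in Theorem 3

### S5.1 Sign patterns with no large one-sided set

Given nonzero numbers $\rho_{lj}$, for $j\ne l$ in $[N]$, call $S\subset[N]$ *one-sided* if, for each $l\in S$, the numbers $\rho_{lj}$ with $j\in S$ and $j<l$ share a sign. The sign may depend on $l$. The next lemma adapts the random construction of Erdős (1947) and the product construction of Abbott (1972) for Ramsey graphs.

**Lemma S2.** *There is an absolute $K_1\ge1$ with the following property. For every $D\ge1$ and all sufficiently large $N$, there are $a_i,n_i\in\mathbb R^D$, $i\in[N]$, such that the numbers $\rho_{lj}=n_l^T(a_j-a_l)$, $j\ne l$, are nonzero and every one-sided set has size at most $N^{K_1\log(2D)/\sqrt D}$.*

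*Proof.* For bounded $D$, take generic vectors and enlarge $K_1$. Otherwise put $t=\lceil\sqrt D\rceil$ and $M=\lfloor e^{t/500}\rfloor$.

The singular values of a $D\times k$ standard normal matrix, $k\le D$, lie within $\sqrt k+u$ of $\sqrt D$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $k=t+1$ and $u=\sqrt D/10$. For large $D$ we have $2M^{t+1}e^{-D/200}<1$. So there are $a_1,\dots,a_M$ such that any $t+1$ of them form a matrix with singular values in $[0.8\sqrt D,\,1.2\sqrt D]$.

Let the $n_l$ be independent, with $n_l$ standard normal on $a_l^\perp$. For a set $I$ of $t$ indices other than $l$, the vector $(\rho_{lj})_{j\in I}$ is centered normal. Its covariance has quadratic form

$$
y\mapsto\min_{\lambda\in\mathbb R}\Big\|\sum_{j\in I}y_ja_j+\lambda a_l\Big\|^2,
$$

so its eigenvalues lie in $[0.64D,\,1.44D]$. Its density is thus at most $(3/2)^t$ times a centered spherical normal density, and its entries share a sign with probability at most $2(3/4)^t$.

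Apply this to each of the last $t$ members of a set of size $2t$, with $I$ the first $t$ members. The expected number of one-sided sets of size $2t$ is at most $M^{2t}\{2(3/4)^t\}^t<1$. We obtain a system of size $M$ whose one-sided sets have fewer than $2t$ members.

Next we form products. Given two systems $(a_i,n_i)$ and $(a'_{i'},n'_{i'})$, choose $e$ with $e^Tn'_{i'}\ne0$ for all $i'$. Let $T_i$ be an invertible matrix close to $n_ie^T$. Order the pairs $(i,i')$ lexicographically, and give $(i,i')$ the point and normal

$$
a_i+\lambda T_i^{-T}a'_{i'},\qquad T_in'_{i'},
$$

where $\lambda>0$ is chosen small after the $T_i$. Within a block with fixed $i$, the signs are those of the second system. For $j\ne l$, the sign for $(l,l')$ and $(j,j')$ is that of $(e^Tn'_{l'})\,n_l^T(a_j-a_l)$. A one-sided set therefore meets a one-sided set of blocks, each in a one-sided set.

Iterating gives systems of size $M^r$ whose one-sided sets have size at most $(2t)^r$. For $N\ge M$, take $r=\lceil\log N/\log M\rceil$ and keep the first $N$ indices. Then $(2t)^r\le N^{2\log(2t)/\log M}$, which has the required form. ∎

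Fix $d\ge2$, and fix $N\ge2$ large enough for Lemma S2 to apply to all $D\le d$. Put

$$
\gamma_q=\min\{1,\ 2K_1(\log d)/\sqrt q\}.
$$

This sequence is nonincreasing, and $\gamma_1=1$. We construct lower triangular $d\times d$ matrices $U_1,\dots,U_N$, with unit diagonal, that have the following property.

> **(U)** For $2\le q\le d-1$, the numbers $\rho^{(q)}_{lj}=(U_l^{-1}U_j)_{q+1,1}$, $j\ne l$, are nonzero, and their one-sided sets have size at most $N^{\gamma_q}$.

For each $D\in\{1,2,4,\dots\}$ with $2D\le d-1$, take the system $(a_i^D,n_i^D)$ from Lemma S2. Let $\xi_i\in\mathbb R^{d-1}$ contain $a_i^D$ in coordinates $D,\dots,2D-1$, and zeros in the unused coordinates. Let $R_l$ be the $(d-1)\times(d-1)$ matrix with unit diagonal whose row $q$, for $2D\le q<4D$, contains $\Lambda(n_l^D)^T$ in columns $D,\dots,2D-1$. Its other entries are zero. Set

$$
U_l=\begin{pmatrix}1&0\\ \xi_l&R_l^{-1}\end{pmatrix}.
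$$

The first column of $U_l^{-1}U_j$ is $(1,\,R_l(\xi_j-\xi_l))$. Hence

$$
\rho^{(q)}_{lj}=(\xi_j-\xi_l)_q+\Lambda\,(n_l^D)^T(a_j^D-a_l^D).
$$

Since $D>q/4$ and $2D\le d$, property (U) holds for large $\Lambda$.

### S5.2 A basis for each category

Fix $h\ge1$ and let $C=N^{dh}$. The labels are the words $j=(j_1,\dots,j_{dh})\in[N]^{dh}$ in lexicographic order. Position $t$ belongs to block $s(t)=\lceil t/h\rceil$.

Let $U_i^{(s)}$ be the block diagonal matrix formed by $I_{s-1}$ and the leading $(d-s+1)\times(d-s+1)$ submatrix of $U_i$. By triangularity,

$$
\big((U_l^{(s)})^{-1}U_j^{(s)}\big)_{s+q,\,s}=\rho^{(q)}_{lj}.
$$

For small $\tau>0$, put $E=\operatorname{diag}(\tau^2,\tau^4,\dots,\tau^{2d})$ and

$$
M_j^t=U_{j_1}^{(s(1))}E\cdots U_{j_t}^{(s(t))}E,\qquad M_j^0=I,\qquad M_j=M_j^{dh}.
$$

Let $v_1(j),\dots,v_d(j)$ be the columns of $M_j$. The matrices $U^{(s')}_i$ with $s'>s$ fix the coordinate vector $e_s$. So $v_s(j)$ depends only on the first $s$ blocks of $j$.

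**Lemma S3.** *For sufficiently small $\tau$, there is $\vartheta>0$ such that the following holds. Let $k\in[d]$, let $S$ be a set of words, and let $w_l$, $l\in S$, be unit vectors such that*

*(i) $|w_l^Tv_s(l)|\le\vartheta$ for all $s<k$;*

*(ii) $w_l^Tv_s(j)\le\vartheta$ whenever $j<l$ in $S$ first differ in a block $s<k$.*

*Then the number of distinct prefixes of length $(k-1)h$ in $S$ is at most*

$$
B=(dh+2)^d\,N^{\,d+h(\gamma_1+\dots+\gamma_{d-1})}.
$$

*Proof.* There are finitely many pairs $(S,k)$, and the unit sphere is compact. It therefore suffices to prove the bound when (i) and (ii) hold with $\vartheta=0$. Constants in $O(\cdot)$ below do not depend on $\tau$ or on the $w_l$.

*Step 1: at all but $d-1$ positions, $w_l$ is nearly a coordinate vector in the current basis.* Fix $l\in S$ and put

$$
z^t=(M_l^t)^Tw_l,\qquad y^t=(U_{l_t}^{(s(t))})^Tz^{t-1},\qquad\text{so that }z^t=Ey^t.
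$$

Let $r_t$ be an index $i$ that maximizes $\tau^{-i}|z_i^t|$. For $t\ge1$, this quantity equals $\tau^i|y_i^t|$.

Write $r=r_{t-1}$. For $i>r$ we have $|z_i^{t-1}|\le\tau|z_r^{t-1}|$. The matrix that maps $z^{t-1}$ to $y^t$ is upper triangular with unit diagonal. Hence $y_r^t=z_r^{t-1}(1+O(\tau))\ne0$, and $|y_i^t|=O(\tau)|y_r^t|$ for $i>r$. It follows that $r_t\le r_{t-1}$.

If $r_t=r$, maximality also gives $|y_i^t|\le\tau|y_r^t|$ for $i<r$. Thus

$$
y^t=y_r^t\,\{e_r+O(\tau)\}\qquad\text{whenever }r_t=r_{t-1}=r. \tag{S3}
$$

By (i), the first $k-1$ coordinates of $z^{dh}$ vanish. So $r_t\ge k$ for all $t$.

*Step 2: at such positions, few letters can follow a given prefix.* There are at most $(dh+2)^d$ nonincreasing sequences $(r_0,\dots,r_{dh})$. Let $S'$ consist of the words in $S$ with one given sequence. Take a position $t$ in a block $s<k$ with $r_t=r_{t-1}=r$, and put $q=r-s\ge k-s$. We claim that in $S'$ at most $N^{\gamma_q}$ letters follow any given prefix of length $t-1$. This is trivial for $q=1$, so let $q\ge2$.

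Suppose that $j<l$ in $S'$ first differ at position $t$. Consider a vector whose first $s-1$ coordinates vanish and whose $s$th coordinate is 1. A lower triangular matrix with unit diagonal preserves these properties, and $E$ then shrinks the later coordinates by a factor $\tau^2$ or more relative to the $s$th. Applying the factors of $M_j$ to $e_s$ from the right, we find that $v_s(j)$ is a positive multiple of

$$
M_l^{t-1}U_{j_t}^{(s)}\{e_s+O(\tau)\}.
$$

By (ii) and (S3), with $y^t$ computed for $l$,

$$
0\ \ge\ (y^t)^T(U_{l_t}^{(s)})^{-1}U_{j_t}^{(s)}\{e_s+O(\tau)\}\ =\ y_r^t\,\{\rho^{(q)}_{l_tj_t}+O(\tau)\}.
$$

For small $\tau$, the sign of $\rho^{(q)}_{l_tj_t}$ is therefore opposite to that of $y_r^t$, whichever $j$ is used. Choosing one word $l$ for each letter that follows the prefix shows that these letters form a one-sided set. Property (U) proves the claim.

*Step 3: counting.* At the at most $d-1$ positions where $r_t<r_{t-1}$, at most $N$ letters follow a prefix. At every other position in a block $s<k$, at most $N^{\gamma_{k-s}}$ do. Multiplying over positions and summing over the sequences $(r_t)$ gives $B$. ∎

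Fix such $\tau$ and $\vartheta$. Since each $M_l$ is invertible, we may decrease $\vartheta$ so that $\max_s|w^Tv_s(l)|>\vartheta$ for every word $l$ and every unit vector $w$.

### S5.3 The design and the forward rule

List all prefixes of lengths $h,2h,\dots,dh$ in dictionary order, with each prefix preceding its extensions. Let $j[s]$ be the position in this list of the first $s$ blocks of $j$. Then $j[1]<\dots<j[d]$. If $j<l$ first differ in block $s$, then

$$
j[s']=l[s']\ \text{ for }s'<s,\qquad j[d]<l[s]. \tag{S4}
$$

For small $\eta>0$, let $Q$ be uniform on the points

$$
x_j(u)=\sum_{s=1}^d\eta^{\,j[s]}\,u_s\,v_s(j),\qquad j\in[N]^{dh},\quad u\in[C]^d.
$$

From now on, constants in $O(\cdot)$ may depend on the parameters already fixed, but not on $\eta$ or on the reversed rule.

Let $H_j=\{x:(M_j^{-1}x)_d>\eta^{\,j[d]}/2\}$. This half-space contains $x_j(u)$, because $(M_j^{-1}x_j(u))_d=\eta^{\,j[d]}u_d$. Now let $l>j$ first differ from $j$ in block $s$. The terms of $x_l(u)$ with index $s'<s$ are multiples of $v_{s'}(j)$, so they contribute nothing to $(M_j^{-1}x_l(u))_d$. By (S4), the other terms are $O(\eta^{\,j[d]+1})$. So $x_l(u)\notin H_j$ for small $\eta$. Enlarging the last half-space to contain the design, we obtain a forward rule with $f(x_j(u))=j$.

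We also record a consequence of (S4). If $j<l$ first differ in block $s$, then

$$
x_j(u)-x_l(u)=\eta^{\,j[s]}\{u_sv_s(j)+O(\eta)\}. \tag{S5}
$$

### S5.4 Bounding the agreement

Let $g$ be any reversed rule, with $G_l=\{x:w_l^Tx>c_l\}$ and $\|w_l\|=1$. Let $k(l)$ be the smallest $s$ with $|w_l^Tv_s(l)|>\vartheta$. Discard the point $x_l(u)$ if

$$
|w_l^Tx_l(u)-c_l|<\tfrac12\vartheta\,\eta^{\,l[k(l)]}.
$$

Increasing $u_{k(l)}$ by one changes $w_l^Tx_l(u)$ by more than $\vartheta\eta^{\,l[k(l)]}$. Given $l$ and the other coordinates of $u$, at most one of the $C$ values of $u_{k(l)}$ is therefore discarded. The discarded mass is at most $1/C$.

Fix $u$ and $k$. Let $S$ be the set of words $l$ with $k(l)=k$ for which $x_l(u)$ is retained and correctly classified. For $j<l$ in $S$, the half-space $G_l$ contains $x_l(u)$ and not $x_j(u)$. Hence

$$
w_l^T\{x_j(u)-x_l(u)\}\le-\tfrac12\vartheta\,\eta^{\,l[k]}. \tag{S6}
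$$

Let $s$ be the block in which $j$ and $l$ first differ.

- If $s>k$, then $j[s]>j[k]=l[k]$, so (S5) contradicts (S6) for small $\eta$. The words in $S$ thus have distinct prefixes of length $kh$.
- If $s<k$, then (S5) and (S6) give $w_l^Tv_s(j)\le O(\eta)\le\vartheta$. This is condition (ii) of Lemma S3.

Condition (i) holds by the definition of $k(l)$. Hence $|S|\le N^hB$. Summing over $k$ and averaging over $u$,

$$
Q(f=g)\le\frac{1+dN^hB}{C}.
$$

As $h\to\infty$ with $d$ and $N$ fixed,

$$
\frac{\log(1+dN^hB)}{\log C}\longrightarrow\frac{1+\gamma_1+\dots+\gamma_{d-1}}d\le\frac{6K_1\log d}{\sqrt d}.
$$

By Lemma 1, this gives the lower bound along the sequence $C=N^{dh}$. Consecutive terms of the sequence have a fixed ratio, and $\Delta_d(C)$ is nondecreasing in $C$. So the bound holds with $K=7K_1$ for all sufficiently large $C$. ∎
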